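\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Doubly Exponential Gain from Adaptive Stepsizing in\\ Stochastic Gradient Langevin Dynamics with Horseshoe Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Adaptive stepsizes have been reported to improve stochastic gradient Langevin dynamics (SGLD) under the horseshoe prior. The existing analysis does not apply to this prior, whose density has a logarithmic pole. We prove that on horseshoe posteriors the bias of SGLD with stepsize $h$ is of exact order $1/\log\log(1/h)$. The horseshoe is a critical case: for a pole of order $\log^k(1/|x|)$, SGLD is consistent if and only if $k\le1$. In particular it is inconsistent for the horseshoe+, and in one dimension we identify its limit. The lower bounds hold for Bayesian neural networks, and they persist for adaptive rules that keep the stepsize between two fixed multiples of $h$, including SA-SGLD as published. We then prove that SA-SGLD with no stepsize floor and a short memory has bias polynomial in $h$ for every $k$, at a mean stepsize of order $h$. On the horseshoe, time rescaling thus reduces the cost of bias $\eta$ from doubly exponential to polynomial in $1/\eta$.
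\end{abstract}

\section{Introduction}
Sparse Bayesian models concentrate prior mass near zero, often through a density that is unbounded there. The standard example is the horseshoe \cite{CPS}. Rajpal, Leimkuhler and Jiang \cite{RLJ} introduced SA-SGLD, which adapts the stepsize of SGLD \cite{WT} through the time rescaling of \cite{LLW}. In a Bayesian neural network (BNN) they observed little gain under a Gaussian prior and a gain under a horseshoe prior. Their $O(h)$ bias bound assumes a Lipschitz gradient, and for smooth targets SGLD already has that order \cite{VZT}. This leaves open whether time rescaling provably helps with sharp priors, and by how much.

We answer this question for priors with a pole of order $\log^k(1/|x|)$. The long-run bias is as follows.
\begin{center}
\small
\begin{tabular}{lccc}
\hline
 & $0<k<1$ & $k=1$ (horseshoe) & $k>1$ (e.g.\ horseshoe+)\\
\hline
SGLD & $\Theta(\log^{k-1}(1/h))$ & $\Theta(1/\log\log(1/h))$ & $\Theta(1)$\\
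SA-SGLD, any fixed floor $m>0$ & $\Omega(\log^{k-1}(1/h))$ & $\Omega(1/\log\log(1/h))$ & $\Omega(1)$\\
SA-SGLD, floor-free rule \eqref{eq:free} & $O(h^{1/20})$ & $O(h^{1/20})$ & $O(h^{1/20})$\\
\hline
\end{tabular}
\end{center}
The results hold in every dimension and with stochastic gradients. Ergodicity of the chain is not assumed.

\section{Background}
\subsection{SGLD and Time Rescaling}
Let $\pi\propto e^{-U}$ on $\R^d$, and let $L=\Delta-\nabla U\cdot\nabla$. We study recursions
\begin{equation}\label{eq:chain}
\theta_{n+1}=\theta_n-\Delta t_{n+1}G_n+\sqrt{2\Delta t_{n+1}}\,\xi_{n+1}.
\end{equation}
Here $G_n$ estimates $\nabla U(\theta_n)$, and $\xi_{n+1}\sim\mathcal N(0,I_d)$ is drawn independently after $G_n$ and $\Delta t_{n+1}$ are known. SGLD has $\Delta t_n=h$. SA-SGLD \cite{RLJ} has
\begin{equation}\label{eq:sa}
\zeta_{n+1}=e^{-\alpha h}\zeta_n+\frac{1-e^{-\alpha h}}{\alpha}\big(|G_n|^2+\delta_0\big),\qquad
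\Delta t_{n+1}=h\psi(\zeta_{n+1}),\qquad \psi(\zeta)=\frac{m\zeta^r+M}{\zeta^r+1},
\end{equation}
with $0<m\le M$, $\alpha,r>0$ and $\delta_0\ge0$. Its samples are weighted by the stepsizes.

Adaptive steps are known to cure the instability \cite{RT} that a superlinear drift causes at infinity \cite{Lem,FG}. State-dependent time changes for sampling are developed in \cite{LLLH}. Sahin et al.\ \cite{Sah} prove polynomial Fisher information bounds for the step $h/(1+\omega|\nabla U|^\gamma)$, which is close in form to the rule we use. They require a $C^1$ potential with generalized smoothness, and this excludes a pole.

\subsection{Singular Drifts}
Near zero, the horseshoe force has size $1/(|x|\log(1/|x|))$, so it is not locally integrable. Jourdain and Menozzi \cite{JM} obtain polynomial weak rates for drifts in subcritical Lebesgue spaces, with a cutoff on the drift. Johnston and Monmarch\'e \cite{JMo} treat singular equations with a tamed scheme. Baker et al.\ \cite{BFFN} observed large discretization errors near the boundary of the simplex for sparse Dirichlet posteriors. Subpolynomial convergence of the Euler scheme is known for specially constructed smooth equations \cite{HHJ}. We know of no earlier bias estimate for \eqref{eq:chain} at a logarithmic pole.

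\section{Methodology}
\paragraph{Stepsize rules.}
Let $\mathcal F_n$ be the history up to $\theta_n$, before $G_n$ is drawn. We call a rule \emph{floored} if
\[
mh\le\Delta t_{n+1}\le Mh,\qquad |\Delta t_{n+1}-\widehat{\Delta t}_{n+1}|\le C_1h^{1+c_1}
\]
for some $\mathcal F_n$-measurable $\widehat{\Delta t}_{n+1}$ and positive constants $m,M,C_1,c_1$ independent of $h$. The dependence on the position and on the past is arbitrary.

SGLD is floored. When the gradient noise is bounded, so is \eqref{eq:sa}, even if $\alpha$ and $\delta_0$ depend on $h$. Indeed, $\sqrt{\zeta_{n+1}}$ is $\sqrt h$-Lipschitz in $G_n$, and $u\mapsto\psi(u^2)$ is H\"older continuous.

The \emph{floor-free rule} is \eqref{eq:sa} with $m=0$, $M=1$, $r=1/2$, $\alpha=1/h$ and fixed $\delta_0$:
\begin{equation}\label{eq:free}
\zeta_{n+1}=e^{-1}\zeta_n+(1-e^{-1})h\big(|G_n|^2+\delta_0\big),\qquad
\Delta t_{n+1}=\frac{h}{1+\sqrt{\zeta_{n+1}}}.
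\end{equation}
It uses one stochastic gradient per step and needs no knowledge of the poles.

\paragraph{Bias.}
Fix $\zeta_0\ge0$ and a point $\theta_0$ with nonzero coordinates. Put
\[
T_n=\sum_{j<n}\Delta t_{j+1},\qquad \mu_n(f)=\frac{\E\sum_{j<n}\Delta t_{j+1}f(\theta_j)}{\E T_n}.
\]
Let $d_{\rm BL}(\mu,\pi)$ be the supremum of $|\mu(f)-\pi(f)|$ over $1$-Lipschitz $f$ with $|f|\le1$, and define
\[
\underline e(h)=\liminf_{n\to\infty}d_{\rm BL}(\mu_n,\pi),\qquad \overline e(h)=\limsup_{n\to\infty}d_{\rm BL}(\mu_n,\pi).
\]
For an ergodic chain, both equal the bias of its reweighted invariant law.

\paragraph{Mechanism.}
The following heuristic guides the proofs. An iterate that lands very near the pole is thrown a macroscopic distance. These jumps have intensity about $\lambda\,dz/z^2$ per unit time, for some $\lambda$. In one dimension, diffusion must carry the ejected mass back, so the stationary density $\mu$ satisfies
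\[
\pi\,(\mu/\pi)'\approx\lambda/x\qquad(x\gg\sqrt h).
\]
Since $\mu/\pi$ is of order one in the bulk, $1/\lambda\approx\int_{\sqrt h}^1dx/(x\pi(x))$. For the horseshoe, this integral grows like $\log\log(1/h)$. A floored rule changes the jump lengths only by a bounded factor, whereas \eqref{eq:free} removes the jumps.

\section{Theoretical Results}
All proofs are given in Appendix~\ref{app}. For a prior density $p$, write $g=-p'/p$ and $\ell(x)=xg(x)$. We use three assumptions.
\begin{enumerate}
\item[(P)] \emph{Pole of order $k>0$.} The function $p$ is even, positive and smooth on $\R\setminus\{0\}$. As $x\downarrow0$,
\[
p(x)\sim K\log^k(1/x),\qquad \ell(x)\sim k/\log(1/x),\qquad g'(x)=O(\ell(x)/x^2).
\]
\item[(L)] \emph{Local model.} The function $e^{-U}$ is integrable. On a neighbourhood of some point $\theta^*$ with $\theta_1^*=0$, the function $U(\theta)+\log p(\theta_1)$ is $C^2$. While $\theta_n$ is in this neighbourhood, $G_n-\nabla U(\theta_n)$ is bounded by a constant and is centred given $\mathcal F_n$.
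\item[(G)] \emph{Global model.} We have $U(\theta)=\frac\kappa2|\theta|^2+W(\theta)-\sum_i\log p(\theta_i)$, where $\kappa>0$ and $W\in C^2$ has bounded gradient and Hessian. The functions $g,g'$ are bounded on $|x|\ge1$. The noise $G_n-\nabla U(\theta_n)$ is bounded by a constant and is centred given $\mathcal F_n$.
\end{enumerate}
Assumption (G) implies (L). Under (L), the second condition on a floored rule is needed only in the neighbourhood. Throughout, $h$ is sufficiently small. Constants $c,C>0$ may depend on the model, including $d$, and on the constants of the rule. They do not depend on $h$ or on the initial state. Set
\[
S(h)=\begin{cases}\log^{1-k}(1/h),&k<1,\\ \log\log(1/h),&k=1,\\ 1,&k>1.\end{cases}
\]

\begin{lemma}[Moments and mean stepsize]\label{lem:mom}
Assume (P) and (G).
\begin{enumerate}
\item A floored rule satisfies $\limsup_n\mu_n(|\theta|^{1/2})\le C$.
\item The rule \eqref{eq:free} satisfies $\limsup_n\mu_n(|\theta|^2)\le C$ and $\liminf_n\E T_n/n\ge ch$. Moreover, $T_n\to\infty$ almost surely.
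\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bound for floored rules]\label{thm:low}
Assume (P) and (L). Every floored rule satisfies
\[
\underline e(h)\ge c/S(h).
\]
\end{theorem}

\begin{theorem}[Sharp bias of SGLD]\label{thm:sgld}
Assume (P) and (G), and let $\Delta t_n=h$. Let $\mu^h$ be any weak limit point of $(\mu_n)$.
\begin{enumerate}
\item We have $c/S(h)\le\underline e(h)\le\overline e(h)\le C/S(h)$. Hence $\mu^h\to\pi$ as $h\to0$ if and only if $k\le1$.
\item Let $k=1$, and let the $\pi$-density of $\theta_i$ be asymptotic to $K_i\log(1/|x|)$ at zero. For $\varphi\in C_c^\infty(\R\setminus\{0\})$, the bounded Lipschitz observable $f=L[\varphi(\theta_i)]$ satisfies
\[
\lim_{h\to0}\ \log\log(1/h)\,\big(\mu^h(f)-\pi(f)\big)=-K_i\int_\R\frac{\varphi(z)}{z^2}\,dz.
\]
\item Let $k>1$ and $d=1$. As $h\to0$, $\mu^h$ converges weakly to the law with density proportional to
\begin{equation}\label{eq:wrong}
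e^{-U(x)}\int_0^x\frac{e^{U(z)}}{z}\,dz.
\end{equation}
\end{enumerate}
\end{theorem}

The density \eqref{eq:wrong} has order $\log(1/|x|)$ at zero and order $x^{-2}$ at infinity. Thus SGLD reduces a stronger logarithmic pole to that of the horseshoe, and it turns Gaussian tails into Cauchy tails.

\begin{theorem}[Polynomial bias without a floor]\label{thm:free}
Assume (P) and (G). For every $k>0$, the rule \eqref{eq:free} satisfies
\[
\overline e(h)\le Ch^{1/20}.
\]
\end{theorem}

Define the \emph{cost} of a rule as $\limsup_n n/\E T_n$, the number of gradient evaluations per unit of simulated time. It is of order $1/h$ for floored rules and, by Lemma~\ref{lem:mom}, for \eqref{eq:free}. Theorems~\ref{thm:low} and~\ref{thm:free} therefore give the following.

\begin{corollary}[Doubly exponential separation]
Assume (P) with $k=1$, and (G). For small $h$ and $\eta$, a floored rule with $\underline e(h)\le\eta$ has cost at least $\exp(\exp(c/\eta))$. The rule \eqref{eq:free} attains $\overline e(h)\le\eta$ at cost $C\eta^{-20}$.
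\end{corollary}

\section{Examples}
\subsection{Shrinkage Priors}
Let $\phi$ be the standard normal density and let $p(x)=\int_0^\infty\tau^{-1}\phi(x/\tau)q(\tau)\,d\tau$. Suppose that $q(\tau)\sim c\log^{k-1}(1/\tau)$ at zero and that $q$ is bounded outside each neighbourhood of zero. Dominated convergence gives
\[
xp'(x)=\int_0^\infty\phi'(u)q(x/u)\,du\sim-\phi(0)q(x),\qquad x^2p''(x)=O(q(x)),
\]
and (P) follows. The horseshoe has $q\propto(1+\tau^2)^{-1}$, so $k=1$. The horseshoe+ \cite{BDPW} has $q\propto\log\tau/(\tau^2-1)$, so $k=2$. With either prior, (G) holds for the normal means model and for logistic regression with weight decay.

\subsection{Bayesian Neural Networks}
Consider a network with cross-entropy loss on a finite dataset, with one of these priors on each parameter and a fresh minibatch at each step. For smooth activations, (L) holds at any point where $\theta_1$ is the only vanishing parameter. For ReLU activations, choose such a point at which no preactivation vanishes on the data. Theorem~\ref{thm:low} therefore applies at every depth and width.

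\section{Conclusion}
Among logarithmic poles, the horseshoe is the strongest for which SGLD is consistent, and there its bias decays only as $1/\log\log(1/h)$. Scalar time rescaling with reweighting restores a polynomial rate. To obtain this gain, the ratio of the smallest to the largest permitted stepsize must not stay bounded away from zero.

\section{Limitations and Future Work}
The exponent $1/20$ is not optimized, and we do not track the dependence of constants on $d$. The upper bounds need (G), which excludes general deep networks. The results concern long-run bias as $h\to0$, so they do not quantify the experiments of \cite{RLJ} at large stepsizes. They apply when the prior enters through its marginal density; sampling the local scales gives a different chain. We do not claim that time rescaling is the only remedy. Gradient clipping, Metropolis correction and kinetic schemes remain to be analysed at a pole.

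\appendix
\section{Theoretical Results}\label{app}
The lower bound uses two explicit test functions. The upper bounds follow the Poisson equation approach of \cite{MST}. To control that equation at a pole, we use an intertwining relation of the kind in \cite{BJ}, the contraction argument of \cite{HM}, and a commutator estimate in the style of \cite{DL}.

\subsection{Conventions}
Multiply $g$ by a smooth even cutoff equal to one near zero, and rescale $p$ by a constant. The change is absorbed into $W$, or into the $C^2$ part under (L), so $U$ and the algorithm are unaffected. We may thus assume
\[
p=1\ \text{ on }|x|\ge1,\qquad 0\le\ell\le a:=1/100,\qquad |g'(x)|\le C/x^2.
\]
Then $1\le p(x)/p(z)\le(z/x)^a$ for $0<x\le z$. Define the odd functions
\[
s(x)=\int_0^x\frac{dz}{p(z)}\asymp\frac{x}{p(x)},\qquad P(x)=\int_0^xp(z)\,dz\asymp xp(x).
\]
The function $s$ is $1$-Lipschitz, $|s(x)-x|\le1$, and $s(ux)\le u^2s(x)$ for $u\ge1$, $x>0$. Functions of one variable act on vectors coordinatewise. Under (G),
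\[
G_n=g(\theta_n)+\kappa\theta_n+B_n,
\]
where $B_n$ is bounded and has conditional mean $\nabla W(\theta_n)$. Put
\[
\ell_h=\frac{k}{\log(1/h)},\qquad \rho_h=h^{1/10},\qquad I(\rho)=\int_{\sqrt h}^\rho\frac{dz}{zp(z)}.
\]
For fixed $\rho$ we have $I(\rho)\asymp S(h)$. Also $I(\rho_h)\asymp I(2\rho_h)\asymp\log^{1-k}(1/h)\asymp1/(\ell_hp(\sqrt h))$.

\paragraph{Averages.}
Write $\theta,\theta'$ for consecutive iterates, $\Delta t$ for the step between them, and $\delta F=F(\theta')-F(\theta)$. A fixed coordinate is denoted by $x,x'$. In scalar formulas, $G$ and $B$ denote the corresponding coordinates. The symbol $\E_\xi$ averages only over the Gaussian vector of the step.

Fix a free ultrafilter on $\mathbb N$. For a quantity $X_j$ attached to step $j$, define, along this ultrafilter,
\[
\av X=\lim_n\frac{\E\sum_{j<n}X_j}{\E T_n},\qquad \mu(f)=\av{\Delta t\,f(\theta)},\qquad e=\lim_nd_{\rm BL}(\mu_n,\pi).
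\]
The ultrafilter can follow any given subsequence, so it suffices to bound $e$. Whenever $\E T_n\to\infty$, telescoping gives
\begin{equation}\label{eq:tel}
\av{\delta F}=0\quad\text{for bounded }F.
\end{equation}
If $(\mu_n)$ is tight, then $\mu$ agrees on bounded continuous functions with a weak limit point, whose distance to $\pi$ is $e$. Upper bounds on $\mu$ for open sets pass to that limit point.

\paragraph{A Taylor bound.}
Fix $x\ne0$. Suppose that $|F^{(j)}|\le A|x|^{1-j}/p(x)$ between $x/2$ and $3x/2$ for $j=1,2,3$, and that
\begin{equation}\label{eq:growth}
|F(z)|\le A\frac{(|z|\vee|x|)^2}{|x|p(x)}\qquad(z\in\R).
\end{equation}
Then, for all $z$,
\begin{equation}\label{eq:taylor}
\big|F(x+z)-F(x)-F'(x)z-\tfrac12F''(x)z^2\big|\le CA\frac{|z|^3}{x^2p(x)}.
\end{equation}
For $|z|\le|x|/2$ this is Taylor's theorem. Otherwise, bound each term separately.

The hypotheses hold for $F=s$ with $A=C$. If $\sqrt h\le|x|\le\rho_h$, they also hold for $F(z)=s(z)-s'(x)z$ with $A=C\ell_h$. To see this, use $s''=g/p$, $s'''=(g'+g^2)/p$ and (P), which give
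\[
|s'(z)-s'(x)|\le C\ell_h\big|\log|z/x|\big|/p(x)\qquad(|z|\le h^{1/20}).
\]
For $|z|>h^{1/20}$, \eqref{eq:growth} follows from $|F(z)|\le|z|$ and $|z/x|\ge h^{-1/20}$.

\subsection{Flux Balance and Proof of Theorem~\ref{thm:low}}
In this subsection the rule is floored. Under (L), let $x=\theta_1$. Let $\chi\in[0,1]$ be a smooth function of the other coordinates, equal to one near $\theta^*$ and with small support. Under (G) we may instead take $\chi\equiv1$ and any coordinate $x$. For a constant $c_0\ge1$ chosen below, put
\[
\cI=\{|x|\le c_0\sqrt h\},\qquad \cA=\{c_0\sqrt h<|x|\le3c_0\sqrt h\},\qquad \lambda=\ell_hh^{-1/2}\mu(\chi\one_\cA).
\]
Every Gaussian density $\Gamma$ with variance in $[2mh,2Mh]$ satisfies
\begin{equation}\label{eq:gauss}
\sup_\cI\big(\Gamma+\sqrt h\,|\Gamma'|\big)\le Ch^{-1/2}\int_\cA\Gamma.
\end{equation}
To check this, rescale to $h=1$. For means $|z|\le4c_0$, use compactness. For $z>4c_0$, use $\int_\cA\Gamma\ge c_0\Gamma(2c_0)\ge c_0e^{cz}\Gamma(c_0)$. Negative means are symmetric.

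Given the previous iterate, its gradient and the stepsize, the coordinates of an iterate are independent Gaussians. Hence \eqref{eq:gauss} yields $\av{\chi\one_\cI R(x)}\le C\lambda(h\ell_h)^{-1}\int_\cI R$ for every $R\ge0$. Since $|g(x)|\le C\ell_h/|x|$ on $\cI$, every nondecreasing $J\ge0$ satisfies
\begin{equation}\label{eq:inner}
\av{\chi\one_\cI}\le\frac{C\lambda}{\sqrt h\,\ell_h},\qquad
\av{\chi\one_\cI J(h|g(x)|)}\le C\lambda\int_0^\infty\frac{J(z)}{z^2}\,dz.
\end{equation}

\begin{lemma}[Flux balance]\label{lem:flux}
For suitable constants $c_0$ and $\rho_0$ the following hold.
\begin{enumerate}
\item $\lambda\le C(e+h^c)$. In particular, $\lambda\le C$.
\item For $\rho_h\le\rho\le\rho_0$,
\[
\frac{\mu(\chi\one_{|x|\le\rho})}{P(\rho)}+\mu\Big(\frac{\chi\sqrt h}{x^2p(x)}\one_{c_0\sqrt h<|x|\le\rho}\Big)\le C\lambda I(\rho)+Ch^{3/10}+C_\chi\rho,
\]
where $C_\chi=0$ if $\chi\equiv1$.
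\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Fix a small $u>0$. Take a smooth $\varphi\ge0$ that vanishes near $\{x=0\}$ and has compact support in the neighbourhood of (L). Let it equal one where $mu/2\le|x|\le3Mu$ and the other coordinates lie within a fixed distance of $\operatorname{supp}\chi$. If $\chi\equiv1$, take instead a compactly supported function of $x$ alone. For $\theta\in\operatorname{supp}\varphi$,
\[
\E_\xi\delta\varphi=\Delta t\,(\Delta\varphi-G\cdot\nabla\varphi)+O(h^{3/2}).
\]
After conditioning on $\mathcal F_n$, replacing $G$ by $\nabla U$ costs $O(h^{1+c_1})$. Outside the support, $\delta\varphi\ge0=L\varphi$.

By (P), the set $E=\{z:u\le h|g(z)|\le2u\}\subset\cI$ has length at least $ch\ell_h$. If $\chi(\theta)>0$ and $x\in\cA$, the mean of $x'$ is $O(\sqrt h)$. So, with probability at least $c\sqrt h\,\ell_h$, we have $x'\in E$ while the other coordinates move by at most $h^{1/3}$. From such a state, the next step raises $\varphi$ from zero to one with probability at least $1/2$. By \eqref{eq:tel},
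\[
0\ge\mu(L\varphi)-Ch^c+c\lambda.
\]
Finally, $L\varphi$ is bounded and Lipschitz with $\pi(L\varphi)=0$, so $|\mu(L\varphi)|\le Ce$.

\emph{Part 2.} Define
\[
H(x)=\int_0^{|x|}\frac{w}{p},\qquad w(z)=\big(1+h^{1/4}z^{-1/2}\big)v(z),\qquad v(z)=\Big(1-\frac{P(z)}{2P(\rho)}\Big)_+^3.
\]
The function $H$ equals its maximum on $|x|\ge3\rho$, and $H(x)\le Cs\big((|x|\vee\sqrt h)\wedge\rho\big)$. For $z>0$,
\[
H''-gH'=\frac{w'}p\le-\frac{3w}{2P(\rho)}-\frac{vh^{1/4}}{2z^{3/2}p}.
\]
Suppose $\chi(\theta)>0$. If $\sqrt h\le|x|\le3\rho$, then \eqref{eq:taylor} applies to $H$ with $A=C$ and gives
\[
\E_\xi\delta H\le\Delta t\Big[\frac{w'}p+Cw+\frac{C\sqrt h}{x^2p}\Big](|x|).
\]
These constants do not depend on $c_0$ or $\rho$. Choose $\rho_0$ so that $CP(\rho_0)\le1/2$, and $c_0$ so that $\sqrt{c_0}\ge16(C+1)$. On $c_0\sqrt h<|x|\le\rho$ we have $w\ge v\ge1/8$, so the bracket is at most
\[
-\frac1{8P(\rho)}-\frac{\sqrt h}{x^2p(x)}.
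\]
On $\rho<|x|\le3\rho$ it is at most $C\sqrt h/\rho^2\le Ch^{3/10}$. On $\cI$,
\[
\E_\xi\delta H+\frac{\Delta t}{P(\rho)}\le Cs(\sqrt h)+CJ(h|g(x)|),\qquad J(z)=s(z\wedge\rho)\one_{z\ge\sqrt h}.
\]
By \eqref{eq:inner}, the average of $\chi\one_\cI$ times the right side is at most
\[
C\lambda\Big[\frac1{\ell_hp(\sqrt h)}+I(\rho)+\frac1{p(\rho)}\Big]\le C\lambda I(\rho).
\]
Now let $N=\max H-H\in[0,C\rho]$. If $\chi(\theta)>0$ and $|x|\le3\rho$, independence of the coordinates gives
\[
\E_\xi\delta(\chi N)\ge-\chi\,\E_\xi\delta H-C_\chi h\rho.
\]
Elsewhere $\chi N=0$, so its increment is nonnegative. Applying \eqref{eq:tel} to $\chi N$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By (L), $\pi(\chi\one_{|x|\le\rho/2})\ge cP(\rho)$ for all small $\rho$. Fix $\rho$ so small that $C_\chi\rho\le c/2$. Comparison through a Lipschitz function gives $\mu(\chi\one_{|x|\le\rho})/P(\rho)\ge c-Ce$. Lemma~\ref{lem:flux} now yields
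\[
c/2\le Ce+CS(h)(e+h^c)+Ch^{3/10}.
\]
Since $1\le S(h)\le\log(1/h)$, we obtain $e\ge c'/S(h)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}
Let $q\in\{1/2,2\}$. Take a smooth even $F\ge0$ that vanishes on $[-1,1]$ and equals $|x|^q$ for $|x|\ge2$. Its second derivative is bounded, and $G=\kappa x+O(1)$ for $|x|\ge1/2$. Therefore
\begin{equation}\label{eq:lyap}
\E_\xi\delta F\le\Delta t\,(C-c|x|^q)+\one_{|x|<1/2}F(x-\Delta t\,G).
\end{equation}
For a floored rule, take $q=1/2$. The last term is at most $C\one_\cI J(h|g|)$ with $J(z)=z^{1/2}\one_{z\ge1/(4M)}$. By \eqref{eq:inner}, its average is at most $C\lambda\le C$. Summing \eqref{eq:lyap} and using $F\ge0$ proves part 1.

The rule \eqref{eq:free} satisfies
\begin{equation}\label{eq:cap}
\Delta t_{n+1}|G_n|\le C\sqrt h,\qquad \Delta t_{n+1}\le2\Delta t_n.
\end{equation}
So the last term of \eqref{eq:lyap} vanishes, and $q=2$ gives
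\begin{equation}\label{eq:second}
\E\sum_{j<n}\Delta t_{j+1}|\theta_j|^2\le C\big(1+|\theta_0|^2+\E T_n\big).
\end{equation}
Put $u_n=\sqrt{\zeta_n}$. Subadditivity of roots gives
\[
u_{n+1}^{1/2}\le e^{-1/4}u_n^{1/2}+Ch^{1/4}\Big(1+|\theta_n|^{1/2}+\sum_i|\theta_{n,i}|^{-1/2}\Big).
\]
For $n\ge1$, the coordinate $\theta_{n,i}$ is conditionally Gaussian with variance $2h/(1+u_n)$. Hence $h^{1/4}\E|\theta_{n,i}|^{-1/2}\le C\E(1+u_n)^{1/4}$. By Young's inequality,
\[
|\theta_n|^{1/2}\le\Delta t_{n+1}|\theta_n|^2/h+(1+u_{n+1})^{1/3}.
\]
Sum over $n$, use \eqref{eq:second} with $T_n\le nh$, and absorb the powers $1/4$ and $1/3$. This gives $\limsup_n n^{-1}\sum_{j\le n}\E u_j^{1/2}\le C$.

Since $\Delta t_j\ge h(1+u_j^{1/2})^{-2}$, Jensen's inequality gives $\liminf_n\E T_n/n\ge ch$. The moment bound then follows from \eqref{eq:second}. By Fatou's lemma, $\liminf_nu_n<\infty$ almost surely, so $T_n\to\infty$. \qed

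\subsection{The Poisson Equation}
From now on, (G) holds and $\chi\equiv1$. Use the coordinates $y=s(\theta)$, and put $\sigma=1/(p\circ s^{-1})$ with $\sigma(0)=0$. The generator becomes
\[
\cL=\sum_i\cL_i,\qquad \cL_i=\sigma(y_i)^2\partial_i^2-\sigma(y_i)\big(\kappa\theta_i+(\partial_iW)(\theta)\big)\partial_i.
\]
Its coefficients are continuous. The function $\sigma$ is even and nondecreasing in $|y|$. With $x=s^{-1}(y)$,
\begin{equation}\label{eq:sigma}
(1\wedge|y|)^a\le\sigma\le1,\qquad |y\sigma'(y)|\le1,\qquad \frac{d}{dy}(x\sigma)=1+\ell(x).
\end{equation}

\begin{lemma}[Approximate solution]\label{lem:poisson}
Let $\gamma=9/10$. Let $f$ be $1$-Lipschitz with $|f|\le1$, and let $\varepsilon$ be small. There is a smooth $\Phi$, supported in $|y|\le2/\varepsilon$, such that
\[
\|\nabla\Phi\|_{C^\gamma}\le C,\qquad \|D^j\Phi\|_\infty\le C\varepsilon^{1-j}\ \ (j=2,3),\qquad |\Phi(y)-\Phi(\tilde y)|\le C(1+|y-\tilde y|^{1/2}).
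\]
If $\mu(|\theta_i|\le\rho)\le CP(\rho)$ for all $i$ and $\varepsilon\le\rho\le1$, then
\[
|\mu(f)-\pi(f)-\mu(\cL\Phi)|\le C\log^{2k+1}(1/\varepsilon)\big[\varepsilon^\gamma+\mu(|\theta|\ge1/\varepsilon)\big].
\]
The constants do not depend on $f$ or $\varepsilon$.
\end{lemma}

\begin{proof}
First regularize the pole: multiply $g$ by a smooth even cutoff in $[0,1]$ that vanishes near zero, and keep $p=1$ on $|x|\ge1$. The bounds $0\le\ell\le a$ and \eqref{eq:sigma} persist. Unless stated otherwise, the constants below are uniform in this regularization, which we remove in Step 4.

\emph{Step 1: the case $W=0$.} Let $q_t$ be the semigroup of one coordinate, and let $Q_t=q_t^{\otimes d}$. Run two independent copies of that coordinate until they meet, and keep them together afterwards. By \eqref{eq:sigma}, their distance $Z$ in the variable $y$ has drift at most $-\kappa Z$. While $0<Z\le1$, its quadratic variation grows at rate at least $cZ^{2a}$.

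For $Z_0<A\le1$, the probability of reaching $A$ before zero is at most $Z_0/A$. It\^o's formula for $(2-2a)A^{1-2a}z-z^{2-2a}$ bounds the mean exit time from $(0,A)$ by $CZ_0A^{1-2a}$. Taking $A=t^\nu$ with $\nu=1/(2-2a)$, we get
\begin{equation}\label{eq:grad}
\|\partial q_tF\|_\infty\le Ct^{-\nu}\|F\|_\infty\ \ (t\le1),\qquad \|\partial q_tF\|_\infty\le e^{-\kappa t}\|\partial F\|_\infty.
\end{equation}
As a function of $x$, the derivative $w_t=\partial_yq_tF$ solves
\[
\partial_tw=w''+(g-\kappa x)w'-\kappa(1+\ell)w.
\]
In the coordinate $P(x)$, the diffusion associated with this equation has noise coefficient $\sqrt2p\ge1$ and nonincreasing drift $-\kappa xp$. So two independent copies fail to meet by time $u$ with probability at most $C|P(x)-P(\tilde x)|/\sqrt u$. The potential $\kappa(1+\ell)$ is bounded, and the Feynman--Kac formula gives
\[
|w_t(x)-w_t(\tilde x)|\le Ct^{-1/2}\|w_{t/2}\|_\infty|P(x)-P(\tilde x)|\qquad(t\le1).
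\]
The map $P\circ s^{-1}$ has derivative $\sigma^{-2}$, so it is $(1-2a)$-H\"older at distances up to one. Thus, for $|F|\le1$, the function $\partial_iQ_tF$ is bounded by $Ct^{-\nu}$ and is $(1-2a)$-H\"older in $y_i$ with constant $Ct^{-2\nu}$. By \eqref{eq:grad}, it is also $Ct^{-2\nu}$-Lipschitz in every other variable. Interpolation yields
\begin{equation}\label{eq:holder}
\|\nabla Q_tF\|_{C^\gamma}\le Ct^{-\nu'}\|F\|_\infty\ \ (t\le1),\qquad \nu'=\nu\Big(1+\frac{\gamma}{1-2a}\Big)<1.
\end{equation}
Starting from the second bound in \eqref{eq:grad}, the same argument gives $\|\nabla Q_tF\|_{C^\gamma}\le C_t\|\nabla F\|_\infty$.

\emph{Step 2: long times.} Let $\cP_t$ be the semigroup of $\cL$. Its drift is $-\kappa y+O(1)$ and its noise coefficient is bounded, so $\E_y|Y_T-e^{-\kappa T}y|\le C$ for all $T$. Hence there is $R$ such that, for all large $T$, every coupling satisfies
\[
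\E|Y_T-\tilde Y_T|\le\tfrac12\big(R\vee|y-\tilde y|\big).
\]
By \eqref{eq:grad}, we can fix such a $T$ for which $Q_T(y,E)+Q_T(\tilde y,E^c)\ge1/2$ for all sets $E$ whenever $|y-\tilde y|\le R$. Since $\nabla W$ is bounded, Girsanov's theorem and Cauchy--Schwarz give $\cP_T(y,E)\ge cQ_T(y,E)^2$. So $\cP_T(y,\cdot)$ and $\cP_T(\tilde y,\cdot)$ have overlap at least $c$ for these pairs.

For small $\beta>0$, the maximal coupling therefore contracts $\one_{y\ne\tilde y}(1+\beta|y-\tilde y|)$ in mean by a fixed factor. Consequently,
\[
|\cP_tf(y)-\cP_tf(\tilde y)|\le C\min\{1,e^{-ct}(1+|y-\tilde y|)\}.
\]
Let $\Phi_0=-\int_0^\infty(\cP_tf-\pi(f))\,dt$, shifted so that $\Phi_0(0)=0$. By elliptic regularity it is a classical solution of $\cL\Phi_0=f-\pi(f)$. Moreover,
\begin{equation}\label{eq:log}
|\Phi_0(y)-\Phi_0(\tilde y)|\le C\log(2+|y-\tilde y|).
\end{equation}
Mollification at scale one writes $\Phi_0$ as a function bounded by $C$ plus a $C$-Lipschitz function.

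\emph{Step 3: regularity.} For a fixed regularization, the process in the variable $\theta$ has additive noise and Lipschitz drift. Its semigroup therefore maps both bounded and Lipschitz functions to Lipschitz functions. The identity $\Phi_0=\cP_1\Phi_0-\int_0^1\cP_t(f-\pi(f))\,dt$ then shows that $\|\nabla\Phi_0\|_\infty$ is finite. To make the bound uniform, use Duhamel's formula:
\[
\Phi_0=Q_t\Phi_0-\int_0^tQ_u\Big[f-\pi(f)+\sum_i\sigma(y_i)(\partial_iW)\partial_i\Phi_0\Big]du.
\]
By Step 1, $\|\nabla\Phi_0\|_{C^\gamma}\le C_t+Ct^{1-\nu'}(1+\|\nabla\Phi_0\|_\infty)$. A small fixed $t$ gives $\|\nabla\Phi_0\|_{C^\gamma}\le C$.

\emph{Step 4: mollification.} Let $\Phi_1=j_\varepsilon*\Phi_0$, where $j_\varepsilon$ is a standard mollifier of radius $\varepsilon$. Integration by parts gives
\[
\sigma(y_i)^2\partial_i^2\Phi_1-j_\varepsilon*(\sigma^2\partial_i^2\Phi_0)
=-\int\partial_{z_i}\Big[j_\varepsilon(y-z)\big(\sigma(y_i)^2-\sigma(z_i)^2\big)\Big]\big(\partial_i\Phi_0(z)-\partial_i\Phi_0(y)\big)\,dz.
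\]
By \eqref{eq:sigma}, the total variation of $\sigma$ on $[y_i-\varepsilon,y_i+\varepsilon]$ is at most $C\varepsilon/(|y_i|+\varepsilon)$. So this commutator is at most $C\varepsilon^\gamma/(|y_i|+\varepsilon)$. For the first-order terms and for $f$, use the same bound on $\sigma$, together with the facts that $x\sigma$ is Lipschitz and $s^{-1}$ is $\gamma$-H\"older at distances up to one. We obtain
\begin{equation}\label{eq:comm}
|\cL\Phi_1-f+\pi(f)|\le C\varepsilon^\gamma\Big(1+\sum_i\frac1{|y_i|+\varepsilon}\Big).
\end{equation}
Now remove the regularization. The coefficients converge pointwise, and $\pi(f)$ converges. Along a subsequence, $\Phi_1$ converges locally with all derivatives. Thus \eqref{eq:comm} and the derivative bounds hold for the true model. Under the hypothesis on $\mu$, a dyadic sum gives $\mu(1/(|y_i|+\varepsilon))\le C\log^{2k+1}(1/\varepsilon)$.

Finally, let $\Phi(y)=\Phi_1(y)b(\varepsilon|y|)$. Here and below, $b$ is a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. By \eqref{eq:log}, $\Phi$ has the stated bounds, and the cutoff adds at most $C\log(1/\varepsilon)\one_{|y|\ge1/\varepsilon}$ to \eqref{eq:comm}. Since $|y|\le|\theta|$, the lemma follows.
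\end{proof}

\paragraph{One step away from the poles.}
Let $\Delta t\le h$ and $\varepsilon\ge h^{1/16}$. If $|\theta|_\infty>10/\varepsilon$, then $\cL\Phi=0$, and a Gaussian tail bound gives $|\E_\xi\delta\Phi|\le Ch\Delta t$. We ignore these steps below.

Otherwise, update the coordinates one at a time:
\[
\delta\Phi=\sum_i\delta_i\Phi,\qquad \delta_i\Phi=\Phi(y'_{\le i},y_{>i})-\Phi(y'_{<i},y_{\ge i}).
\]
Suppose that $x=\theta_i$ satisfies $|x|\ge\sqrt h$, and put $X=s(x')-s(x)$. Let $A(x)=\ell_h$ for $|x|\le\rho_h$, and $A(x)=1$ otherwise. We have $\Delta t|G|\le C\sqrt{\Delta t}$ for this coordinate. From \eqref{eq:taylor} and $|s(x+z)-s(x)-s'(x)z|\le Cz^2/|x|$ we get
\begin{align}
\E_\xi X&=-\Delta t\,\sigma\,(\kappa x+B)+O\Big(\Delta t\frac{A(x)\sqrt h}{x^2p(x)}\Big),\label{eq:mean}\\
\E_\xi X^2&=2\Delta t\,\sigma^2+O\big(\Delta t\sqrt h\,(|x|^{-1}+|x|)\big),\qquad \E_\xi|X|^3\le C\Delta t\sqrt h.\notag
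\end{align}
Expand $\Phi$ in its $i$th variable, and then move the base point from $(y'_{<i},y_{\ge i})$ to $y$. Writing $\cL_i^B$ for $\cL_i$ with $B$ in place of $\partial_iW$, we find
\begin{equation}\label{eq:step}
\Big|\frac{\E_\xi\delta_i\Phi}{\Delta t}-\cL^B_i\Phi(y)\Big|\le\frac{CA(x)\sqrt h}{x^2p(x)}+\frac C{\varepsilon^2}\Big[\sqrt h\,(|x|^{-1}+|x|)+\E_\xi\big(1\wedge|y'-y|\big)\Big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sgld}}
\paragraph{The jump identity.}
Fix a coordinate $x$. Let $\Gamma$ be its conditional Gaussian density given the previous iterate and gradient, and put $\lambda^*=h\ell_h\av{\Gamma(0)}$. Then $\lambda^*\le C\lambda$ by \eqref{eq:gauss}. Also $\lambda^*\ge c\lambda$, because a step from $\cA$ has $\Gamma(0)\ge c/\sqrt h$.

Let $F$ be a function of $x$ with $|F|\le C$ that vanishes on $[-\rho_h,\rho_h]$. Suppose that $F'$ is supported in a fixed compact set and $|F^{(j)}|\le C\rho_h^{1-j}$ for $j=1,2,3$. We claim that
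\begin{equation}\label{eq:jump}
\mu(LF)+\lambda^*\cJ_h(F)=O(h^{3/10}),\qquad \cJ_h(F)=\frac1{h\ell_h}\int_\R F(-hg(x))\,dx.
\end{equation}
For $|x|\ge\rho_h/2$, Taylor's theorem gives $\E[\delta F\mid\mathcal F_n]=hLF+O(h^{3/2}/\rho_h^2)$. For $|x|<\rho_h/2$ we have $F(x)=LF=0$. If in addition $h|g(x)|\le\rho_h/4$, then $F(-hg(x))=0$ and $\E_\xi F(x')=O(h^2)$.

The remaining steps have $|x|\le h^{9/10}$ and $\E_\xi F(x')=F(-hg(x))+O(\sqrt h)$. By \eqref{eq:inner}, they occur at rate at most $C\lambda/\rho_h$. By \eqref{eq:gauss}, replacing $\Gamma(x)$ by $\Gamma(0)$ on this set changes the average by at most $Ch^{2/5}\lambda/\rho_h$. Now \eqref{eq:tel} gives \eqref{eq:jump}.

The substitution $x=-h\ell_h/z$ shows that
\begin{equation}\label{eq:subst}
\cJ_h(F)=\int_\R F(z\beta_h(z))\frac{dz}{z^2},\qquad \beta_h(z)=\frac{\ell(h\ell_h/z)}{\ell_h}.
\end{equation}
Where the integrand is nonzero, $|x|\le h^{9/10}$, so $\beta_h\le C$. By (P), $\beta_h\asymp1$ for $c\rho_h\le|z|\le1$. Also $\beta_h\to1$ uniformly on ranges where $|\log|z||=o(\log(1/h))$. Dominated convergence gives
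\begin{equation}\label{eq:cauchy}
\cJ_h(\varphi)\to\int_\R\varphi(z)z^{-2}\,dz\qquad\text{for }\varphi\in C_c^\infty(\R\setminus\{0\}).
\end{equation}

\paragraph{The jump rate.}
Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$. Put $F_h(x)=\int_0^{|x|}\vartheta(z/\rho_h)b(z)\,dz/p(z)$. Then
\begin{equation}\label{eq:LF}
LF_h=\frac{\vartheta'(|x|/\rho_h)}{\rho_hp(x)}+\vartheta(|x|/\rho_h)\Psi,\qquad
\Psi=\frac{b'(|x|)-\operatorname{sgn}(x)b(|x|)(\kappa x+\partial_iW)}{p(x)}.
\end{equation}
The function $\Psi$ is bounded and continuous, and it tends to zero uniformly as $x\to0$. In particular, $LF_h\ge-C$. Since $F_h\asymp s$ on $[3\rho_h,1]$, \eqref{eq:subst} gives $\cJ_h(F_h)\ge cS(h)$. From \eqref{eq:jump}, and then Lemma~\ref{lem:flux}, we conclude for every coordinate that
\begin{equation}\label{eq:rate}
\lambda\le C/S(h),\qquad \mu(|x|\le\rho)\le CP(\rho)\quad(\rho_h\le\rho\le1).
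\end{equation}

\paragraph{Part 1.}
The lower bound is Theorem~\ref{thm:low}. For the upper bound, take $\Phi$ from Lemma~\ref{lem:poisson} with $\varepsilon=h^{1/40}$. By \eqref{eq:tel}, \eqref{eq:rate} and Lemmas~\ref{lem:mom} and~\ref{lem:poisson}, it suffices to prove, for each coordinate $x=\theta_i$, that
\begin{equation}\label{eq:goal}
|\av{\delta_i\Phi}-\mu(\cL_i\Phi)|\le C\lambda+Ch^c.
\end{equation}
Here the averages are restricted to steps with $|\theta|_\infty\le10/\varepsilon$.

For $x\notin\cI$, apply \eqref{eq:step} and the unbiasedness of $B$. By Lemma~\ref{lem:flux}, the first error term has $\mu$-average at most $C\ell_h\lambda I(\rho_h)+Ch^{3/10}\le C\lambda+Ch^{3/10}$. The second is at most $C\varepsilon^{-2}h^{2/5}$ unless some coordinate is within $\rho_h$ of zero. In that case it is at most $C\varepsilon^{-2}$, and this event has mass at most $CP(\rho_h)$. So the second term contributes $O(h^c)$. The same mass bound gives $\mu(\one_\cI|\cL_i\Phi|)=O(h^c)$.

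It remains to bound $\av{\one_\cI\delta_i\Phi}$. Delete the term $hB$ from all coordinates of this step. This changes $\delta_i\Phi$ by $O(h)$, and the average by $O(\mu(\cI))=O(h^c)$. Given the previous iterate and gradient, the pairs $(\theta_j,\theta_j')$ are now independent over $j$. Condition on those with $j\ne i$. The resulting section of $\Phi$ has the form
\[
\varphi(y)=\varphi(0)+\varphi'(0)T(y)+R(y),\qquad T(y)=(-1)\vee(y\wedge1),
\]
where $|\varphi'(0)|\le C$ and $|R(y)|\le CJ(|y|)$ with $J(z)=z^{1+\gamma}\wedge z^{1/2}$. On $\cI$, the expected increment of $R\circ s$ is at most $Ch^{(1+\gamma)/2}+CJ(h|g(x)|)$ in absolute value. By \eqref{eq:inner}, it contributes at most $C\lambda$.

The expected increment $\Omega(x)$ of $T\circ s$ is an odd function of $x$. Apply \eqref{eq:growth} to $s(z)-s'(\sqrt h)z$, with $A=C\ell_h$. This shows that the noise alone changes the mean of $T\circ s$ by $O(\ell_h\sqrt h)$ on $\cI$. The drift adds at most $h|g(x)+\kappa x|$. Hence $|\Omega(x)|\le Ch\ell_h/|x|$ on $\cI$. By oddness and \eqref{eq:gauss},
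\[
\Big|\int_\cI\Omega\,\Gamma\Big|\le\sup_\cI|\Gamma'|\int_\cI|x\Omega(x)|\,dx\le C\sqrt h\,\ell_h\int_\cA\Gamma.
\]
The right side has average $C\lambda$. This proves \eqref{eq:goal}.

\paragraph{Part 2.}
Let $k=1$, $\Lambda=\log(1/h)$, and $p\sim K\log(1/|x|)$ after the normalization. We evaluate \eqref{eq:subst} for $F_h$. On the range $\log\Lambda\le\log(1/|z|)\le\Lambda/\log\Lambda$ we have, uniformly,
\[
F_h(z\beta_h(z))\sim\frac{|z|}{K\log(1/|z|)}.
\]
On the rest of $c\rho_h\le|z|\le1/2$, the same expression is an upper bound up to a constant. That range contributes $O(\log\log\Lambda)$, and $|z|>1/2$ contributes $O(1)$. Thus $\cJ_h(F_h)\sim(2/K)\log\Lambda$.

By Lemma~\ref{lem:flux}, the first term of \eqref{eq:LF} has $\mu$-average at most $C\lambda I(2\rho_h)+Ch^{3/10}$. This tends to zero because $I(2\rho_h)\le C$. Part 1 then gives $\mu(LF_h)\to\pi(\Psi)$. The $\pi$-average of that first term tends to $2K_i/K$, and $\pi(LF_h)=0$. So $\pi(\Psi)=-2K_i/K$.

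Now \eqref{eq:jump} gives $\lambda^*\log\Lambda\to K_i$. Apply \eqref{eq:jump} and \eqref{eq:cauchy} to $\varphi$, and use $\pi(L\varphi)=0$.

\paragraph{Part 3.}
The family $(\mu^h)$ is tight by Lemma~\ref{lem:mom}, and $\lambda^*$ is bounded. Let $(\mu^0,\lambda_0)$ be a joint limit point as $h\to0$. By \eqref{eq:jump} and \eqref{eq:cauchy}, in the sense of distributions on $\R\setminus\{0\}$,
\[
\big((\mu^0)'+U'\mu^0\big)'=-\lambda_0/x^2.
\]
On each half-line, $\mu^0$ therefore has a density of the form
\[
e^{-U(x)}\Big[b_0+\int_0^xe^{U(z)}\Big(\frac{\lambda_0}z+b_1\Big)dz\Big].
\]
The integral converges at zero because $k>1$. If $b_1\ne0$, this density is asymptotic to $b_1/(\kappa x)$ at infinity, which is not integrable. So $b_1=0$. Lemma~\ref{lem:flux} gives
\[
\mu^0(|x|<\rho)\le CP(\rho)\int_0^\rho\frac{dz}{zp(z)}=o(P(\rho))\qquad(\rho\to0).
\]
This excludes an atom at zero and forces $b_0=0$ on both half-lines. Total mass one determines $\lambda_0$, so every limit point is the law \eqref{eq:wrong}. \qed

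\subsection{Proof of Theorem~\ref{thm:free}}
The rule \eqref{eq:free} prevents long jumps, but it does not resolve the diffusion within distance $\sqrt h$ of a pole. We show that the errors made there cancel by reflection. Put $t=h^{1/4}$ and $\varepsilon=h^{1/16}$.

\paragraph{Step 1: time spent near a pole.}
We claim that
\begin{equation}\label{eq:occ}
\mu(|x|\le\rho)\le CP(\rho)\qquad(h^{1/4}\le\rho\le1).
\end{equation}
We may assume $\rho\le1/4$. Let $\vartheta$ now be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put
\[
F(x)=\int_0^{|x|}\vartheta\Big(\frac{zp(z)}{\rho p(\rho)}\Big)\frac{b(z)}{p(z)}\,dz.
\]
Then $F(x)=x^2/(2\rho p(\rho))$ on $[-\rho,\rho]$, and $|F^{(j)}|\le C\rho^{1-j}$ for $j=1,2,3$. Also $F''-gF'\ge c\one_{|x|\le\rho}/P(\rho)-C$. For $|x|\le3$, Taylor's theorem and \eqref{eq:cap} give
\[
\E_\xi\delta F\ge\Delta t\,(F''-gF'-C)+\big(\tfrac12F''-C\sqrt h/\rho^2\big)(\Delta t\,G)^2.
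\]
The last term is nonnegative for $|x|\le\rho$. For $\rho<|x|\le3$ it is at least $-C\Delta t$, since $|G|\le C/\rho$. For $|x|>3$, a Gaussian tail bound gives $\E_\xi\delta F\ge-C\Delta t$. Now \eqref{eq:tel} proves \eqref{eq:occ}.

\paragraph{Step 2: blocks.}
Start from any state $(\theta_0,\zeta_0)$ with nonzero coordinates and $|\theta_0|_\infty\le10/\varepsilon$. Along the path, define $\bar\zeta_n$ and $\overline{\Delta t}_n$ by \eqref{eq:free}, with $\bar\zeta_0=\zeta_0$ and with $\bar G_n=g(\theta_n)+\kappa\theta_n$ in place of $G_n$. The triangle inequality in a weighted Euclidean norm gives $|\zeta_n^{1/2}-\bar\zeta_n^{1/2}|\le C\sqrt h$. Hence
\begin{equation}\label{eq:ratio}
|\Delta t_n/\overline{\Delta t}_n-1|\le C\Delta t_n/\sqrt h\le C\sqrt h.
\end{equation}
A \emph{block} runs until the first $\tau$ with $\sum_{n\le\tau}\overline{\Delta t}_n\ge t$. By Lemma~\ref{lem:mom}, $\tau<\infty$ almost surely, and $t/2\le T_\tau\le2t$.

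Let $\Xi=\max_{n\le\tau}|\theta_n-\theta_0|$, and let $N$ be the largest norm of a partial sum of the noise in the block. Doob's inequality gives $\E N^2\le Ct$. Consider one coordinate. Over any stretch of steps that start from $|x|\ge\sqrt t$, its total drift is at most $C\sqrt t+Ct\Xi$. Any single step has drift at most $C\sqrt h$. Splitting the path up to time $n$ at its first and last visits to $(-\sqrt t,\sqrt t)$ gives $\Xi\le C(\sqrt t+N+t\Xi)$. Therefore
\begin{equation}\label{eq:disp}
\E\Xi^2\le Ct.
\end{equation}
In the next two steps we show, for every coordinate, that
\begin{equation}\label{eq:key}
|\E s(x_\tau)-s(x_0)|\le Ct/\varepsilon.
\end{equation}

\paragraph{Step 3: the symmetric chain.}
Suppose first that $B_n\equiv0$. While $|x|>t$, we have $|\E_\xi\delta s|\le C\Delta t(1+|x|)$. For $|x|\le2$ this is \eqref{eq:mean}. For $|x|>2$ it holds because $s$ is Lipschitz and is affine on each side of $[-1,1]$. By \eqref{eq:disp}, the steps before the first visit to $[-t,t]$ contribute at most $Ct/\varepsilon$ to \eqref{eq:key}. Condition on the history at that visit, if it occurs before $\tau$. It suffices to show that $|\E s(x_\tau)|\le Ct$ from there.

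Realize each step as a drift move followed by a Brownian segment. Call the coordinate \emph{alive} until one of its Brownian segments touches zero. The drift is odd and the stepsize is even in this coordinate. So reflecting it after the first touch preserves the law of the chain and the value of $\tau$. As $s$ is odd,
\[
|\E s(x_\tau)|\le\E\big[|x_\tau|;\ \text{alive}\big].
\]
A Brownian segment absorbed at zero preserves the mean of $|x|$. A drift move from $x_n$ increases $|x|$ only if $\Delta t_{n+1}|g(x_n)+\kappa x_n|>2|x_n|$. This requires $x_n^2<\Delta t_{n+1}$, and the increase is then at most $\Delta t_{n+1}/|x_n|$. For the first move, we use instead the bound $C\sqrt h$ from \eqref{eq:cap}.

For a later move, condition on the start of the preceding Brownian segment. That segment has variance $\varsigma^2=2\Delta t_n$, and $\Delta t_{n+1}\le\varsigma^2$ by \eqref{eq:cap}. Let it start at distance $u\varsigma$ from zero. With $\mathcal N$ standard normal, it is absorbed with probability $p_n=2\Pr(\mathcal N\ge u)$. Let $\Gamma$ be the $\mathcal N(u\varsigma,\varsigma^2)$ density. The density of a surviving endpoint at distance $z>0$ is
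\[
\Gamma(z)\big(1-e^{-2uz/\varsigma}\big)\le2uz\,\Gamma(z)/\varsigma.
\]
The expected increase in the next drift move is therefore at most
\[
\int_0^\varsigma\frac{\varsigma^2}z\cdot\frac{2uz}\varsigma\,\Gamma(z)\,dz
\le2\varsigma u\Pr(\mathcal N\ge u-1)\le C\varsigma\,p_n^{3/4}\le Ch^{1/4}(\Delta t_n+p_n).
\]
The last inequality uses $\varsigma\le Ch^{1/4}\Delta t_n^{1/4}$ and Young's inequality. Absorption occurs at most once, so the sum of the $p_n$ over segments started alive has mean at most one. Hence
\[
\E\big[|x_\tau|;\ \text{alive}\big]\le t+C\sqrt h+Ch^{1/4}\le Ct.
\]
This proves \eqref{eq:key} when $B_n\equiv0$.

\paragraph{Step 4: restoring the likelihood and the gradient noise.}
By \eqref{eq:cap} and \eqref{eq:ratio}, $|\Delta t\,G-\overline{\Delta t}\,\bar G|\le C\Delta t$. So the relative entropy of $\mathcal N(\theta-\Delta t\,G,2\Delta t\,I_d)$ with respect to $\mathcal N(\theta-\overline{\Delta t}\,\bar G,2\overline{\Delta t}\,I_d)$ is at most
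\[
C\Delta t^2/h+C\Delta t\le C\Delta t.
\]
The time $\tau$ is a stopping time of the path $(\theta_n)$ alone. By convexity and the chain rule, the law of the stopped path has relative entropy $\mathrm{KL}\le Ct$ with respect to that of the symmetric chain.

Write $\bar\E$ for expectation under the symmetric chain. The squared Hellinger distance is at most $\mathrm{KL}$, so Cauchy--Schwarz gives
\[
|\E X-\bar\E X|\le\big(2\E X^2+2\bar\E X^2\big)^{1/2}\,\mathrm{KL}^{1/2}.
\]
Take $X=s(x_\tau)-s(x_0)$. The bound \eqref{eq:disp} holds for both chains, so the right side is at most $Ct$. This proves \eqref{eq:key} in general.

\paragraph{Step 5: summation.}
Take $\Phi$ from Lemma~\ref{lem:poisson}. Divide the trajectory into consecutive pieces as follows. At a state with $|\theta|_\infty\le10/\varepsilon$ and $\min_i|\theta_i|<\sqrt t$, run one block. At any other state, take one step.

For a single step, the right side of \eqref{eq:step} is $O(h^{1/4})$. By \eqref{eq:ratio}, $\Delta t$ is within a factor $1+O(\sqrt h)$ of an $\mathcal F_n$-measurable quantity. So replacing $B$ by $\nabla W$ costs $O(\sqrt h)$ per unit time.

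Over a block, \eqref{eq:disp}, \eqref{eq:key} and Taylor's theorem bound the expected increment of $\Phi$ by $Ct/\varepsilon$. The sum of $\Delta t\,|\cL\Phi|$ over the block is also at most $Ct/\varepsilon$. By \eqref{eq:disp}, with conditional probability at least $1/2$ the whole block stays in $\{\min_i|\theta_i|\le C\sqrt t\}$. Its duration is at least $t/2$. By \eqref{eq:occ}, the mean number of blocks per unit time is thus at most $CP(\sqrt t)/t$. The block that straddles the horizon $n$ has bounded duration and does not affect the limit. Telescoping over the pieces gives
\[
|\mu(\cL\Phi)|\le Ch^{1/4}+C\varepsilon^{-1}P(\sqrt t)\le Ch^{1/16}\log^k(1/h).
\]
Finally, Lemma~\ref{lem:poisson}, \eqref{eq:occ} and Lemma~\ref{lem:mom} yield, uniformly in $f$,
\[
|\mu(f)-\pi(f)|\le Ch^{9/160}\log^{2k+1}(1/h)\le Ch^{1/20}.
\]
This proves Theorem~\ref{thm:free}. \qed

\end{document}
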